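# Connected Covers and the Price of Cartesian Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypertree decomposition of low width may still force the evaluation of a Conjunctive Query (CQ) to form Cartesian products. Lanzinger et al. therefore proposed to require connected covers. We show that this constraint marks a boundary in the complexity of query evaluation. For a class of self-join-free CQs of bounded hypertree width, we ask for the best exponent $\alpha$ in a cost bound $N^\alpha\Delta^{O(1)}$. Here $N$ bounds the size of each relation and $\Delta$ the number of occurrences of a value in a column. Let $c$ be the least number of connected components per cover that is compatible with bounded width. For classes of bounded multi-intersection, such as those of bounded arity, we prove that $\alpha$ is exactly $c$ for $(\min,+)$-circuits, and $\Omega(c/\log c)$ for arbitrary algorithms under the Exponential Time Hypothesis. With unrestricted intersections, the circuit exponent can be smaller than $c$, but it is still an integer. It equals 1 precisely if connected covers of bounded size suffice. This last equivalence also holds for arbitrary algorithms, unless triangles can be detected in almost linear time.

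## 1 Introduction

Hypertree decompositions [13] are a standard explanation of why many cyclic CQs are easy. Given a decomposition of width $k$, one joins at most $k$ relations at each node and then runs Yannakakis' algorithm [26]. If relations have at most $N$ tuples, the cost is about $N^k$. For bounded arity, bounded width (up to query equivalence) even characterises tractability under standard assumptions [14].

However, width does not distinguish a selective join from a product of unrelated relations. Lanzinger, Okulmus, Pichler, Selzer and Gottlob [19] therefore began the study of *constrained* decompositions. Their constraint $\mathsf{ConCov}$ asks that the edges covering each bag be connected. It can increase the width, yet it gave large speed-ups in their experiments. This raises a basic question. If a query has no narrow decomposition with connected covers, is the query itself expensive, or could another method avoid the products?

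To answer this, we let the cost depend on the *degree* $\Delta$ of the database, the largest number of times a value occurs in a column. A cover with $k$ edges and $c$ connected components produces at most $N^c\Delta^k$ tuples. So the width is paid for in $\Delta$, and the number of Cartesian factors is paid for in $N$. Every single connected query can be answered in time $N\Delta^{O(1)}$, up to logarithms, if the exponent of $\Delta$ may grow with the query (cf. [10]). As usual for structural tractability, we therefore consider *classes* of queries, and require one exponent of $\Delta$ for the whole class. The *Cartesian number* $\mathit{cart}(\mathcal H)$ of a class $\mathcal H$ is the least $c$ for which its members have decompositions of bounded width with at most $c$ components per cover.

One would not expect such a simple count to be optimal. Worst-case optimal joins lead to fractional exponents, and splitting the data among several decompositions lowers them further [2, 21]. The closest earlier work, by Fan, Koutris and Zhao [11], expresses the size of $(\min,+)$-circuits under degree constraints as an entropic width, which is an optimisation over entropy functions. Such information-theoretic widths are hard to determine and can differ from one another [18]. When degrees are ignored, linear cost corresponds to acyclicity; see [25] for an unconditional result of this kind.

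**Contributions.** Let $\mathcal H$ be a class of query hypergraphs of bounded hypertree width. We write $\alpha_{\rm circ}(\mathcal H)$ for the best exponent of $N$ achievable by $(\min,+)$-circuits, and $\alpha_{\rm time}(\mathcal H)$ for the best exponent achievable by any algorithm for Boolean evaluation.

- If $\mathcal H$ has bounded multi-intersection, then
$$\alpha_{\rm circ}(\mathcal H)=\mathit{cart}(\mathcal H)$$
(Theorem 8). This covers bounded arity, bounded vertex degree and bounded intersection. One decomposition per query attains the exponent, and it can be computed in polynomial time without looking at the data.
- For the same classes, the Exponential Time Hypothesis (ETH) implies $\alpha_{\rm time}(\mathcal H)=\Omega(c/\log c)$, where $c=\mathit{cart}(\mathcal H)\ge2$ (Theorem 12). The hidden constant is independent of the class and of its width.
- With no restriction on intersections, $\alpha_{\rm circ}(\mathcal H)=1$ if and only if $\mathsf{ConCov}$-$\mathit{ghw}$ is bounded on $\mathcal H$. The same holds for $\alpha_{\rm time}$, unless triangles can be detected in almost linear time (Theorem 10).
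- With no restriction on intersections, $\alpha_{\rm circ}(\mathcal H)$ is always an integer (Theorem 14). It can then be smaller than $\mathit{cart}(\mathcal H)$, so the restriction in the first result cannot be dropped (Theorem 15).

The key ingredient comes from coarse geometry. Hypergraphs of bounded hypertree width have asymptotic dimension at most one. We use this to build databases in which adjacent variables carry nearly the same information, while distant variables are independent.

**Structure.** Section 2 fixes notation and Section 3 defines the Cartesian number. In Section 4 we turn the absence of a constrained decomposition into a hard database. Sections 5 and 6 derive lower bounds for circuits and for arbitrary algorithms. Section 7 treats unbounded intersections. Two longer proofs are given in the appendix.

## 2 Preliminaries

We identify a self-join-free CQ with its hypergraph $H=(V,E)$. Edges are non-empty and cover $V$. Adjacency, distance and connectivity refer to the *Gaifman graph*, in which two vertices are adjacent if they share an edge. All hypergraphs are assumed connected, since components can be evaluated separately. Diameters of vertex sets are measured in $H$.

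A *tree decomposition* (TD) assigns a bag $\chi_u\subseteq V$ to every node $u$ of a tree. Each edge must lie in a bag, and the nodes containing any given vertex must form a subtree. Vertices that pairwise share a bag all lie in one bag, by the Helly property of subtrees. A *generalised hypertree decomposition* (GHD) adds *covers* $\lambda_u\subseteq E$ with $\chi_u\subseteq\bigcup\lambda_u$. Its width is $\max_u|\lambda_u|$, and $\mathit{ghw}(H)$ is the least width of a GHD. Hypertree width satisfies $\mathit{ghw}\le \mathit{hw}\le3\,\mathit{ghw}+1$ [3], so we simply speak of classes of *bounded width*.

A class has the *bounded multi-intersection property* (BMIP) [12] if, for some $b$, any $b$ distinct edges of a member have at most $b$ common vertices.

A *database* $D$ gives a relation $D_e$ over the attributes $e$ for every $e\in E$. An *answer* is an assignment $x$ on $V$ with $x|_e\in D_e$ for all $e$. *Boolean evaluation* asks whether an answer exists. In an *$(N,\Delta)$-database*, each relation has at most $N$ tuples, and each value occurs at most $\Delta$ times in each column.

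A *circuit* for a database with at least one answer has an input gate for the weight of each tuple of each relation, and binary $\min$ and $+$ gates. For all weights in $\mathbb N$, it must output the least total weight of an answer. The circuit may depend arbitrarily on the database. This model captures dynamic programming, including methods that split the data among many decompositions [11]. A $(+,\times)$-circuit for the weighted count of answers becomes such a circuit when its gates are reinterpreted, so our lower bounds apply to it too.

Logarithms are binary, and $O_H$ hides factors that depend only on $H$.

## 3 Revisiting Connected Covers

**Definition 1.** A *$(k,c)$-GHD* is a GHD of width at most $k$ in which the edges of every cover form at most $c$ connected components. The *Cartesian number* $\mathit{cart}(\mathcal H)$ is the least $c\geq 1$ for which there is a $k$ such that every $H\in\mathcal H$ has a $(k,c)$-GHD. It is $\infty$ if no such $c$ exists.

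The measure $\mathsf{ConCov}$-$\mathit{ghw}(H)$ of [19] is the least $k$ for which $H$ has a $(k,1)$-GHD. It is thus bounded on $\mathcal H$ exactly if $\mathit{cart}(\mathcal H)=1$. The Cartesian number is finite exactly for classes of bounded width.

**Example 1.** For fixed $t$, the $t\times m$ grids have Cartesian number 1, since pairs of consecutive columns can serve as bags.

Now take $c\ge2$ vertices, and join every two of them by $m$ internally disjoint paths of length $m$. A central bag with these $c$ vertices, together with a sweep along each path, gives a $(c,c)$-GHD.

Conversely, consider any GHD of width less than $m$. If two of the $c$ vertices shared no bag, the intersection of two adjacent bags would meet the interiors of all $m$ paths between them. Covering it would take $m$ edges. So all $c$ vertices lie in one bag, and each component of its cover contains at most one of them. As $m$ varies, we get a class of Cartesian number $c$.

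**Definition 2.** A real number $\alpha\ge1$ is *achievable by circuits* for $\mathcal H$ if there is a $K$ such that, for every $H\in\mathcal H$, all $(N,\Delta)$-databases with an answer have circuits of size $O_H(N^\alpha\Delta^K)$. It is *achievable by algorithms* if there is a $K$ such that every $H\in\mathcal H$ has a deterministic algorithm for Boolean evaluation in time $O_H(N^\alpha\Delta^K)$. The respective infima are $\alpha_{\rm circ}(\mathcal H)$ and $\alpha_{\rm time}(\mathcal H)$.

The dependence on the query is unrestricted, which only makes lower bounds stronger.

**Lemma 1.** *Both $\alpha_{\rm circ}(\mathcal H)$ and $\alpha_{\rm time}(\mathcal H)$ are at most $\mathit{cart}(\mathcal H)$.*

*Proof.* Order a connected set of $j$ edges so that each edge after the first meets an earlier one. Joining in this order produces at most $N\Delta^{j-1}$ tuples. Each bag of a $(k,c)$-GHD thus has a relation of at most $N^c\Delta^k$ tuples. Assign every edge to one bag containing it, where its relation is checked and its weight is added. Dynamic programming over the tree gives a circuit of size $O_H(N^c\Delta^k)$, and an algorithm with a further logarithmic factor. ∎

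## 4 From Decompositions to Coordinates

In our hard databases, the value of a variable is a vector, and nearby variables share most of its entries.

**Definition 3.** A *coordinate system* for $H$ is a family $A=(A_v)_{v\in V}$ of finite sets. We say that $v$ *holds* the coordinates in $A_v$, and we require the holders of each coordinate to form a connected set. Write $A(S)=\bigcup_{v\in S}A_v$.

The system has *type $(d,s)$* if $|A_v|\ge d$ for all $v\in V$ and $|A(e)|\le d+s$ for all $e\in E$. Its *width* is the minimum, over all TDs of $H$, of $\max_u|A(\chi_u)|$.

Connectedness of the holders can always be arranged. We replace a coordinate by one copy for each component of its set of holders. As edges are cliques, this changes neither $|A_v|$ nor $|A(e)|$, and disjoint sets $A_u,A_v$ stay disjoint.

For $n\geq 2$, define the database $D(A,n)$ by
$$D_e=\{(y|_{A_v})_{v\in e}\mid y\in[n]^{A(e)}\}.$$
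Every $y\in[n]^{A(V)}$ gives an answer. If $A$ has type $(d,s)$, this is an $(n^{d+s},n^s)$-database. Our aim is to let $d$ grow while $s$ stays fixed.

We need two known results. First, graphs with a TD whose bags are unions of $k$ cliques are quasi-isometric to graphs of treewidth at most $k$ [22, Theorem 1.2]. This means that there is a map between them that distorts distances by at most multiplicative and additive constants depending on $k$. Second, graphs of bounded treewidth have asymptotic dimension at most 1 [7]. This is the next lemma with treewidth in place of $\mathit{ghw}$. Pulling the colouring back along the quasi-isometry gives the lemma as stated.

**Lemma 2** ([7, 22]). *For all $k,r$ there is an $R$ such that the vertices of every $H$ with $\mathit{ghw}(H)\le k$ can be coloured red and blue so that every $r$-cluster has diameter at most $R$. Here the $r$-clusters are the classes of the equivalence relation generated by "same colour and distance at most $r$".*

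The next construction is a discrete form of the passage from finite asymptotic dimension to Yu's Property A [15, 27].

**Lemma 3.** *For all $k,d$ there is an $R\geq1$ such that every $H$ with $\mathit{ghw}(H)\le k$ has a coordinate system of type $(d,1)$ in which vertices at distance more than $R$ hold disjoint sets.*

*Proof.* Apply Lemma 2 with $r=2d$. Let $t(v)$ be the minimum of $d$ and the distance from $v$ to the red vertices. If $t(v)<d$, all red vertices at distance less than $d$ from $v$ lie in one cluster $P(v)$. If $t(v)>0$, then $v$ lies in a blue cluster $Q(v)$. Put
$$A_v=\{(Q(v),i)\mid 1\le i\le t(v)\}\ \cup\ \{(P(v),i)\mid t(v)<i\le d\}.$$
Then $|A_v|=d$.

On an edge $e$, the values of $t$ differ by at most one. The blue vertices of $e$ have the same $Q(v)$. The vertices of $e$ with $t(v)<d$ have the same $P(v)$, since their nearest red vertices are at distance at most $2d-1$ from each other. Hence $|A(e)|\le d+1$.

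Finally, all holders of a coordinate lie within distance $d$ of one cluster. Their diameter is therefore bounded in terms of $k$ and $d$. ∎

In such a system, and in any system obtained by adding coordinates,

$$|A(S)|<cd\quad\Longrightarrow\quad S\text{ is covered by at most }c-1\text{ balls of radius }R. \tag{1}$$

Indeed, a maximal subset of $S$ with pairwise distances above $R$ has fewer than $c$ elements.

A ball may need arbitrarily many edges to cover it. We therefore add a second kind of coordinate. The proof uses bag-maximal GHDs, as in [12].

**Lemma 4.** *For all $k,b$ there is a $p$ with the following property. If $\mathit{ghw}(H)\le k$ and any $b$ distinct edges of $H$ share at most $b$ vertices, then $V$ has a partition in which every part lies in an edge and every edge meets at most $p$ parts. It can be computed in polynomial time from a GHD of width $k$.*

*Proof.* Take a rooted GHD of width at most $k$. While some $v\in\bigcup\lambda_u\setminus\chi_u$ lies in a bag adjacent to $u$, add $v$ to $\chi_u$. Let $\mathit{top}(v)$ be the highest node containing $v$. Choose an edge $f(v)\in\lambda_{\mathit{top}(v)}$ containing $v$, and partition the vertices by the pair $(\mathit{top}(v),f(v))$. It suffices to bound the number $m$ of distinct top nodes among the vertices of an edge $e$.

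These nodes lie on the path from a bag containing $e$ to the root. Choose $v_1,\dots,v_m\in e$ with distinct top nodes, listed from the bottom upwards. For $i<m$, let $u_i$ be the parent of $\mathit{top}(v_i)$. Then $v_i\notin\bigcup\lambda_{u_i}$ by maximality of the bags, whereas $v_j\in\chi_{u_i}$ for all $j>i$.

Starting with the whole list, repeat the following step $b$ times. Remove the first remaining vertex $v_i$. Choose an edge of $\lambda_{u_i}$ that contains at least a $1/k$ fraction of the other remaining vertices, and keep only those it contains.

The chosen edges are distinct, since each omits a vertex that all earlier ones contain. If $m\ge(b+1)(2k)^b$, more than $b$ vertices survive. They lie in all $b$ edges, a contradiction. So we can take $p=k(b+1)(2k)^b$. ∎

The *standard system of order $d$* is the system of Lemma 3, together with one new coordinate for each part in Lemma 4, held by the vertices of that part. It has type $(d,s)$ with $s=p+1$. Vertices at distance more than $R$ still hold disjoint sets. Crucially, $s$ does not depend on $d$.

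**Theorem 5.** *Let $\mathcal H$ have bounded width and the BMIP, and let $c=\mathit{cart}(\mathcal H)\ge2$. For every $d$, some $H\in\mathcal H$ has a standard system of order $d$ whose width is at least $cd$.*

*Proof.* Suppose that a TD satisfies $|A(B)|<cd$ for all its bags $B$. By (1), each $B$ is covered by at most $c-1$ balls of radius $R$. Moreover, $B$ meets fewer than $cd$ parts. Hence it is covered by fewer than $cd$ edges, each of which meets $B$.

Connect each of these edges to the centre of one of the balls by at most $R$ further edges. This gives a $(cd(R+1),c-1)$-GHD. By the definition of $c$, some member of $\mathcal H$ has no such GHD. ∎

The partition also lets us find suitable decompositions, using the candidate tree decompositions of [12, 19].

**Corollary 6.** *For every class $\mathcal H$ of bounded width with the BMIP, there is a $k'$ such that a $(k',\mathit{cart}(\mathcal H))$-GHD of a given $H\in\mathcal H$ can be computed in polynomial time.*

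*Proof.* Let $c=\mathit{cart}(\mathcal H)$, and let all members have $(w,c)$-GHDs. Compute a hypertree decomposition of bounded width [13], and from it the partition of Lemma 4. Contract each part to a vertex. Declare a set of parts a candidate bag if they all meet $\bigcup\lambda$, for some set $\lambda$ of at most $w$ edges with at most $c$ components. There are at most $(|E|+1)^w2^{wp}$ candidates.

Since parts are cliques, a $(w,c)$-GHD induces a TD of the contracted hypergraph with candidate bags. The candidates are closed under subsets, so this TD can be put in component normal form. The algorithm of [12] finds a TD of this form with candidate bags in polynomial time. After undoing the contraction, cover each bag by its $\lambda$ and one edge per part. This is a $(w+wp,c)$-GHD. ∎

## 5 The Exact Exponent of Circuits

The following parse tree argument is standard; see [11, 17]. We include it in the form we need.

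**Lemma 7.** *Let $x$ be a random answer of a database for $H$, with any distribution. Suppose that every TD has a bag $B$ such that each value of $x|_B$ has probability at most $1/M$. Then every circuit has at least $3^{-|E|}M$ gates.*

*Proof.* A parse tree unfolds the circuit from its output, keeping one child at each $\min$ gate and both children at each $+$ gate. The output is the least sum of leaf weights over all parse trees.

The leaves of any parse tree include the tuples of an answer. To see this, give the leaves weight 0 and all other tuples weight 1. Conversely, every answer has a parse tree whose leaves are exactly its tuples, each occurring once. To see this, give its tuples weight 1 and all others weight $|E|+1$. Fix such a tree for each answer, and suppress its $\min$ nodes.

The leaves of this tree correspond to $E$. For $F\subseteq E$, let $\partial F$ be the set of vertices that occur both in $F$ and in $E\setminus F$. Give the leaf of $e$ the bag $e$. Give a $+$ node the bag $\partial F_1\cup\partial F_2$, where $F_1,F_2$ are the edge sets below its two children. This is a TD, since each vertex occurs exactly on the subtree spanned by the leaves containing it.

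Suppose that the trees of answers $x,x'$ both use a $+$ gate $g$ with the same pair $(F_1,F_2)$. Transplant the subtree for $F_1$ from the tree of $x'$ into that of $x$. The new parse tree has one tuple per edge, so these tuples form an answer. Hence $x$ and $x'$ agree on $\partial F_1$, and likewise on $\partial F_2$. Thus $(g,F_1,F_2)$ determines the values on its bag. An input gate also determines the values on its bag.

Charge each answer to a triple or input gate whose bag is as in the hypothesis. Each receives probability at most $1/M$, and there are at most $3^{|E|}$ triples per gate. ∎

**Theorem 8.** *If $\mathcal H$ has bounded width and the BMIP, then $\alpha_{\rm circ}(\mathcal H)=\mathit{cart}(\mathcal H)$. For classes of bounded arity, this holds without the assumption on the width.*

*Proof.* By Lemma 1, only the lower bound for $c=\mathit{cart}(\mathcal H)\ge2$ remains. Let $\alpha$ be achievable with constant $K$. For any $d$, take $H$ and $A$ from Theorem 5.

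A uniformly random $y\in[n]^{A(V)}$ gives a random answer of $D(A,n)$. Each of its values on a set $B$ has probability $n^{-|A(B)|}$. Lemma 7 therefore yields
$$n^{cd}=O_H\big(n^{\alpha(d+s)+Ks}\big).$$
Letting $n\to\infty$ gives $cd\le\alpha(d+s)+Ks$. Letting $d\to\infty$ then gives $\alpha\ge c$.

If the arity is at most $r$, apply the same argument to $A_v=\{v\}$, which has type $(1,r-1)$. Any achievable $\alpha$ then bounds the treewidth by $\alpha r+K(r-1)$. So both sides are infinite when the width is unbounded. ∎

The function $S\mapsto|A(S)|\log n$ is an entropy function that satisfies the size and degree constraints. Hence, on these classes, the degree-aware submodular width of [2] does not give a better exponent of $N$ either.

## 6 Lower Bounds for Arbitrary Algorithms

Equality cannot hold in general for $\alpha_{\rm time}$. In Example 1 with $c=3$, we can compute the three relations between the central vertices at cost $N^2\Delta^{O(1)}$ and finish by fast matrix multiplication. We show that the Cartesian number still identifies the linear case, and determines the exponent up to a logarithmic factor.

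### 6.1 Connected Covers and Linear Time

**Definition 4.** For $L\ge4$, an *$L$-winding* of $H$ is a map $\varphi\colon V\to\mathbb Z_L$ with two properties. Every edge is mapped into a set $\{i,i+1\}$. Moreover, there is a closed walk on which each step either preserves $\varphi$ or increases it by one, with exactly $L$ increases.

The next lemma is a hypergraph relative of the bounds on connected treewidth and treelength in terms of long isometric cycles [8, 9].

**Lemma 9.** *Let $\mathit{ghw}(H)\le k$ and $L\ge4$. Then $H$ has a $(k^2(L+2),1)$-GHD or an $L$-winding. If it has an $L$-winding, every TD has a bag of diameter at least $L/3$.*

*Proof.* Turn the bags of a GHD of width at most $k$ into cliques. Inside the resulting chordal graph, choose a minimal chordal supergraph $G'$ of the Gaifman graph $G$. Every clique of $G'$ is covered by $k$ edges of $H$, and the maximal cliques form a TD. By [23], $G'$ arises from $G$ by turning certain minimal separators $S$ of $G$ into cliques. For each such $S$, the graph $G-S$ has two components $C,C'$ whose neighbourhood is all of $S$.

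Suppose that none of these $S$ splits into two non-empty sets at distance more than $L$. As $S$ is covered by $k$ edges, its diameter is at most $k(L+1)$. The same bound then holds for every clique of $G'$. Connecting the covering edges of a bag to one of its vertices gives a connected cover with at most $k^2(L+2)$ edges.

Otherwise, let $S=S_1\cup S_2$ be such a split. Put $\varphi(v)=\min(\mathrm{dist}(v,S_1),L)\bmod L$ on $C$, and $\varphi=0$ elsewhere. Vertices of $C$ have value 1 if adjacent to $S_1$, and value 0 if adjacent to $S_2$. So the condition on edges holds.

Follow a path from $S_2$ through $C$ towards $S_1$, up to its first vertex at distance $L$ from $S_1$. Continue along a shortest path to $S_1$. This path avoids $S_2$, so it stays in $C$ until its last vertex. Return to the start through $C'$. The reverse of this closed walk is as required.

For the last claim, suppose that all bags of a TD have diameter below $L/3$, and turn them into cliques. Label each oriented edge $uv$ of this chordal graph by the representative of $\varphi(v)-\varphi(u)$ in $(-L/3,L/3)$. The sum around a triangle is a multiple of $L$ of absolute value below $L$, and hence zero. Every cycle splits along chords into triangles, so every closed walk has sum zero. But the walk of the winding has sum $L$. ∎

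The *triangle hypothesis* [1] states that, for some $\varepsilon>0$, triangles in graphs with $m$ edges cannot be detected in time $O(m^{1+\varepsilon})$.

**Theorem 10.** *Let $\mathcal H$ have bounded width. If $\mathsf{ConCov}$-$\mathit{ghw}$ is bounded on $\mathcal H$, both exponents equal 1. Otherwise:*

1. *$\alpha_{\rm circ}(\mathcal H)\ge2$.*
2. *For all $\ell\ge3$ and $\varepsilon>0$, directed $\ell$-cycles in graphs with $m$ arcs can be detected in time $O(m^{\alpha_{\rm time}(\mathcal H)+\varepsilon})$. In particular, $\alpha_{\rm time}(\mathcal H)>1$ under the triangle hypothesis.*

*Proof.* The first statement is Lemma 1. In the other case, Lemma 9 shows that for every $L\geq 4$ some member of $\mathcal H$ has an $L$-winding.

For the first item, fix $d$, take $R$ from Lemma 3, and choose a member with an $L$-winding for $L>3R$. Its system from Lemma 3 has width at least $2d$. Conclude as in Theorem 8.

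For the second item, let $\alpha$ be achievable by algorithms with constant $K$. By colour coding [5], at the cost of a logarithmic factor, we may assume that the input graph has $\ell$ cyclically ordered layers, with arcs only from each layer to the next.

Fix $d$ and let $n=\lceil m^{1/d}\rceil$. Replace the outgoing arcs of each vertex by an out-tree with branching at most $n$, which has one leaf at depth $d$ per arc and no other leaves. Treat incoming arcs symmetrically, and identify the two leaves of each arc. The new graph has $L=2d\ell$ layers, at most $m$ arcs between consecutive layers, and in- and out-degrees at most $n$. It has a directed $L$-cycle if and only if the input has a directed $\ell$-cycle.

Choose $H\in\mathcal H$ with an $L$-winding $\varphi$, and define a database as follows.

- If $\varphi(e)=\{i,i+1\}$, then $D_e$ has one tuple for each arc $(a,b)$ leaving layer $i$. It assigns $a$ to the vertices with $\varphi=i$ and $b$ to the others.
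- If $\varphi(e)=\{i\}$, then $D_e$ has the constant tuple with value $a$ for each tail $a$ of such an arc.

This is an $(m,n)$-database. An $L$-cycle gives an answer. Conversely, an answer traces an $L$-cycle along the closed walk of the winding. We thus decide the instance in time $O(m^{\alpha+K/d})$, up to logarithmic factors, and $d$ is arbitrary. ∎

### 6.2 Many Cartesian Factors

We follow Marx's method of embedding a hard instance along a concurrent flow [20]. Let $G_A$ be the graph on the coordinates in which each $A(e)$ is made a clique. The holders of the coordinates on a path in $G_A$ form a connected set in $H$.

The usual flow-cut theorem, applied to $G_A$, would lose a factor $\log(cd)$. This gives nothing as $d\to\infty$. The next lemma, proved in Appendix A, loses only $\log c$.

**Lemma 11.** *Let $\mathcal H$ have bounded width and the BMIP, let $c=\mathit{cart}(\mathcal H)\ge2$, and let $d\ge1$. There are*

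- *some $H\in\mathcal H$ with a standard system $A$ of order $d$,*
- *a non-empty multiset $W'$ of vertices of $H$, and*
- *for all $a,b\in W'$, a distribution on paths from $A_a$ to $A_b$ in $G_A$,*

*such that, for a uniformly random pair $(a,b)$, each coordinate lies on the path with probability $O(\log c/(cd))$. The hidden constant is absolute.*

**Theorem 12.** *Assume the ETH. There is a $\gamma>0$ such that every class $\mathcal H$ of bounded width with the BMIP and $c=\mathit{cart}(\mathcal H)\ge2$ satisfies $\alpha_{\rm time}(\mathcal H)\ge\gamma\,c/\log c$.*

*Proof.* By the ETH, sparsification [16] and the standard reductions, there is a $\delta>0$ such that 3-colourability of $m$-vertex graphs of maximum degree 4 cannot be decided in time $O(2^{\delta m})$. Let $\alpha$ be achievable by algorithms with constant $K$. Apply Lemma 11 with $d\ge(K+1)s$.

Given such a graph $F$, distribute its vertices evenly over $W'$, and let $a(z)$ be the position of $z$. For each edge $zz'$ of $F$, choose a uniformly random *meeting point* $b\in W'$. Draw a path for $z$ from the distribution of $(a(z),b)$, and one for $z'$ from that of $(a(z'),b)$. The expected number of paths through any coordinate is at most
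$$\Lambda=O\Big(\frac{m\log c}{cd}\Big)+O_H(1).$$
We can achieve a bound of this form deterministically. Group the edges by the positions of their ends, and divide each group among the finitely many choices in proportion to their probabilities. Rounding adds $O_H(1)$ paths.

Say that $v\in V(H)$ *stores* $z$ if it holds a coordinate on a path of $z$. The vertices storing $z$ form a connected set, since all paths of $z$ start in $A_{a(z)}$. The two ends of each edge of $F$ are both stored at its meeting point.

Let the value of $v$ be a proper 3-colouring of the subgraph of $F$ induced by the vertices it stores. Let $D_e$ consist of the tuples of such colourings that agree with each other. By connectedness, an answer exists if and only if $F$ is 3-colourable.

This is a $(3^{(d+s)\Lambda},3^{s\Lambda})$-database, and $\alpha(d+s)+Ks\le2\alpha d$. Constructing and evaluating it therefore takes time $2^{O(\alpha m\log c/c)}\,m^{O(1)}$, with an absolute constant in the exponent. Hence $\alpha=\Omega(\delta c/\log c)$. ∎

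## 7 Unbounded Intersections

Without the BMIP, Lemma 4 is not available. We replace its coordinates by random samples from the database itself. We first recall a simple form of the uniformisation technique of [4], which also underlies [11, 21].

For a non-empty set $X$ of answers, let $h(S)$ be the Shannon entropy of $x|_S$ for a uniformly random $x\in X$. In an $(N,\Delta)$-database, $h(v)\le\log N$, and $h(e\mid v)\le\log\Delta$ for $v\in e$.

**Lemma 13.** *For every $H$ there is a bound $\kappa$, polylogarithmic in $N$, with the following property. The answers of an $(N,\Delta)$-database can be partitioned into at most $\kappa$ sets $X$, each of which satisfies, for all $S\subseteq V$,*
$$\max_\tau\Pr[x|_S=\tau]\le\kappa2^{-h(S)}\qquad\text{and}\qquad|\pi_SX|\le\kappa2^{h(S)}.$$
*If each $X$ has a TD with $h(B)\le\log M$ for all bags $B$, then there is a circuit of size $O_H(\kappa^2M)$.*

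*Proof.* Let $Y$ be the set of remaining answers. For $x\in Y$, let $\deg_S(x)$ count the members of $Y$ that agree with $x$ on $S$. Classify $x$ by the vector $(\lfloor\log\deg_S(x)\rfloor)_{S\subseteq V}$. There are at most $Q=(1+|E|\log N)^{2^{|V|}}$ classes. Remove a largest class $X$ and repeat. This ends after at most $1+Q|E|\log N$ rounds.

If $\deg_S\in[j,2j)$ on $X$, then $|\pi_SX|\le|Y|/j$. Each value on $S$ has probability at most $2j/|X|\le2Q/|\pi_SX|$. Hence
$$\log|\pi_SX|-\log 2Q\le h(S)\le\log|\pi_SX|,$$
and both inequalities follow.

The join of the projections of $X$ to the bags of a TD contains $X$ and consists of answers. Minimise over this join by dynamic programming, and then minimise over all $X$. ∎

**Theorem 14.** *For every class $\mathcal H$ of bounded width, $\alpha_{\rm circ}(\mathcal H)$ is an integer.*

*Proof.* Let $c=\lfloor\alpha_{\rm circ}(\mathcal H)\rfloor$, and let $\alpha<c+1$ be achievable with constant $K$. We construct circuits of size $N^c\Delta^{K'}$, up to polylogarithmic factors, with $K'$ independent of $H$. This gives $\alpha_{\rm circ}(\mathcal H)=c$.

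Lemma 2 with $r=1$ partitions each $H\in\mathcal H$ into connected clusters of diameter at most some $R_1$. Every edge meets at most two of them. Pick a vertex $z_U$ in each cluster $U$. Put $s=2R_1+5$, and choose $d$ with
$$\alpha(d+s)+Ks\le(c+1)d-1.$$
Let $A$ be the system of Lemma 3 for this $d$, with radius $R$, extended by one coordinate per cluster, held by the vertices of that cluster. It has type $(d,3)$.

Take an $(N,\Delta)$-database, and one of the sets $X$ from Lemma 13, with entropy function $h$. For each $U$, choose a most likely value of $z_U$. Its probability is at least $2^{-h(z_U)}$. Independently for each $U$, draw $x^U$ uniformly from the members of $X$ with this value at $z_U$.

For $S\subseteq U$, every value of $x^U|_S$ then has probability at most $\kappa2^{-h(S\mid z_U)}$. If an edge $e$ meets $U$, then $x^U|_e$ has at most $\Delta^{R_1+1}$ possible values, as we see by following a shortest path from $z_U$ to $e$.

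Let $n=C\Delta$, for a large integer $C$ depending on $H$. Draw $y\in[n]^{A(V)}$ uniformly and independently, and put
$$\xi(v)=\big(y|_{A_v},\,x^U(v)\big)\qquad\text{for }v\in U.$$
Form a new database whose relation for $e$ consists of the possible values of $\xi|_e$. It is an $(n^{d+s},n^s)$-database, so it has a circuit of size $O_H(n^{(c+1)d-1})$.

For large $C$, Lemma 7 yields a TD in which every bag $B$ has a value of $\xi|_B$ with probability above $n^{-(c+1)d}$. By independence,
$$|A(B)|<(c+1)d\qquad\text{and}\qquad\sum_Uh(B\cap U\mid z_U)\le(c+1)d\log n+|V|\log\kappa .$$
By the first inequality, $B$ meets fewer than $(c+1)d$ clusters. By (1), it also lies within distance $R$ of a set $Z$ of at most $c$ vertices. Summing over the clusters that meet $B$, we get
$$\begin{aligned}h(B)&\le h(Z)+\sum_Uh(z_U\mid Z)+\sum_Uh(B\cap U\mid z_U)\\&\le c\log N+(c+1)d(R+R_1+1)\log\Delta+O_H(1+\log\kappa).\end{aligned}$$
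The second part of Lemma 13 now gives the required circuit. ∎

The decomposition in this proof depends on the data. Appendix B shows that this freedom can save a whole factor of $N$.

**Theorem 15.** *There is a class $\mathcal H$ with $\mathit{ghw}\le7$, $\mathit{cart}(\mathcal H)=7$ and $\alpha_{\rm circ}(\mathcal H)\le6$.*

## 8 Conclusion

Connected covers were proposed in [19] to improve query evaluation in practice. Within bounded hypertree width, we have shown that they characterise evaluation in time almost linear in $N$ and polynomial in $\Delta$, assuming the triangle hypothesis. Under the BMIP, every further unavoidable component of a cover costs circuits exactly one more factor of $N$.

These results concern classes of queries, and databases whose degree is small compared with their size. We have not optimised the exponent of $\Delta$. It remains open whether the logarithm in Theorem 12 can be removed. It is also open whether the integer in Theorem 14 has a combinatorial description, and whether a uniform algorithm attains it.

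## A Further Details on Section 6

*Proof of Lemma 11.* Let $R$ be the radius of the standard systems of order $d$. Choose $d'$ sufficiently large in terms of $c,d,R,s$. By Theorem 5, some $H\in\mathcal H$ has a standard system $A'$ of order $d'$ and width at least $cd'$. Let $A$ be a standard system of order $d$ on the same $H$. We use $A'$ to choose terminals and $A$ to route between them. Put
$$t=\lfloor cd'/6\rfloor,\qquad\rho=\frac{24(1+2\ln 2c)}{cd}.$$

**Claim A.** *There is a multiset $W$ of $4t+1$ vertices, the terminals, such that whenever $|A'(S)|\le t$, one component of $H-S$ contains more than three quarters of $W$.*

A TD of $G_{A'}$ gives a TD of $H$ if we replace each bag $B$ by $\{v\mid A'_v\subseteq B\}$. Hence $G_{A'}$ has treewidth at least $cd'-1>5t$.

Suppose that every set of $4t+1$ coordinates could be split, by deleting at most $t$ coordinates, into components with at most $3t$ of them each. The usual recursion [24] would then give treewidth at most $5t$. It enlarges an interface of size at most $4t$ to size $4t+1$, adds a separator, and continues with interfaces of size at most $3t+t$.

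So some set of $4t+1$ coordinates cannot be split in this way. Let $W$ contain one holder of each. The holders of a component of $G_{A'}-A'(S)$ are connected and avoid $S$, which proves the claim.

**Claim B.** *Let $\omega$ give the coordinates of $A$ non-negative weights with sum 1. Then some $Y\subseteq W$ with $|Y|>\frac34|W|$ has, for all $a,b\in Y$, a path of weight at most $12\rho$ from $A_a$ to $A_b$ in $G_A$.*

Call a coordinate $i$ *heavy* if $\omega_i>\rho$, and *light* otherwise. The set $C_0$ of heavy coordinates has size at most $1/\rho$.

For $a\in W$ and light $i$, let $\ell(a,i)$ be the least weight of a path of light coordinates from $A_a$ to $i$, counting both ends. It is $\infty$ if there is no such path. At radius $\theta>0$, we say that $i$ is

- *reached* if $\ell(a,i)-\omega_i<\theta$,
- *inside* if $\ell(a,i)<\theta$, and
- *on the sphere* if it is reached but not inside.

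Thus $i$ is on the sphere for an interval of radii of length at most $\omega_i$. If a coordinate of a vertex $v$ is inside, then all light coordinates of $v$ and of its neighbours are reached.

*Two lists of centres.* Call a terminal *fat* if the coordinates it reaches at radius $2\rho$ have total weight at least $d\rho/2$, and *thin* otherwise.

The first list is a maximal family of fat terminals whose reached sets at radius $2\rho$ are pairwise disjoint. It has at most $2/(d\rho)\le c$ members. Their admissible radii are $[5\rho,6\rho]$. By maximality, every fat terminal is joined to some member by a light path of weight below $2\rho+\rho+2\rho$. It therefore has a coordinate inside for that member at every admissible radius.

The second list consists of all thin terminals. For each of them, the integral of the sphere size over $(0,2\rho]$ is less than $d\rho/2$. So we can choose a set of admissible radii in $(0,2\rho]$, of measure $\rho$, at which the sphere has fewer than $d/2$ coordinates.

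*Choosing the radii.* We use truncated exponential distributions, as in [6]. Consider a non-empty list of $n$ centres, and let $\beta=\ln(2n)/\rho$. Parametrise the admissible radii of each centre increasingly, by measure, with $\sigma\in[0,\rho]$. Draw the parameters independently with density $\beta e^{-\beta\sigma}/(1-e^{-\beta\rho})$.

Fix a centre and a light coordinate $i$, and let $\sigma_0$ be the parameter beyond which $i$ is reached. Then
$$\Pr[i\text{ is on the sphere}]\le\frac{\beta\omega_ie^{-\beta\sigma_0}}{1-e^{-\beta\rho}}\le\beta\omega_i\Big(\Pr[i\text{ is reached}]+\frac1n\Big).$$
Multiply by the probability that no earlier centre of the list reaches $i$, and sum over the list. It follows that the first centre to reach $i$ has it on its sphere with probability at most $2\beta\omega_i$.

Let $C_1$ and $C_2$ be the sets of coordinates for which this happens in the first and in the second list. We can fix the radii so that
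$$|C_1|\le2\ln(2c)/\rho,\qquad|C_2|\le2\ln(2|W|)/\rho.$$

*The separator.* Concatenate the two lists. A vertex of $H$ is *settled* by the first centre, if any, that reaches all its light coordinates. Every terminal is settled. For fat terminals we saw this above, and a thin terminal reaches its own light coordinates.

Let $S$ consist of the settled vertices that have no coordinate inside for the centre that settles them. Every light coordinate of a vertex $v\in S$ is on the sphere of this centre. None is inside for an earlier centre, since $v$ would then have been settled earlier. There are two cases.

- If the centre is in the first list, then $A_v\subseteq C_0\cup C_1$.
- If it is in the second list, then $A_v\subseteq C_0\cup C_2$, and $v$ has fewer than $d/2$ light coordinates.

In both cases, $v$ holds at least $d/2$ coordinates of $C_0\cup C_1$. This set has size at most $cd/24$. Vertices at distance more than $R$ hold disjoint sets, so $S$ is covered by at most $c/12$ balls of radius $R$.

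Also $A(S)\subseteq C_0\cup C_1\cup C_2$. Hence $S$ meets $O(cd\log(cd'))$ parts, and it is covered by that many edges meeting $S$. Join each of these edges to the centre of a ball by at most $R$ edges. Starting from the centres, each edge adds at most $s$ new coordinates of $A'$. Therefore
$$|A'(S)|\le\frac c{12}(d'+s)+O\big(s(R+1)\,cd\log(cd')\big)\le t,$$
provided that $d'$ is large enough. The required size of $d'$ depends on neither $H$ nor $\omega$.

By Claim A, one component of $H-S$ contains more than three quarters of $W$. Let $Y$ be the terminals in it. If a settled vertex $v$ is not in $S$, each neighbour of $v$ is settled no later than $v$. By symmetry, neighbours outside $S$ are settled by the same centre. So one centre $z$ settles the whole component, and each $a\in Y$ has a coordinate inside for $z$. All radii are at most $6\rho$, and $A_z$ is a clique. This proves Claim B.

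**Completion of the proof.** Consider a game in which one player chooses $Y\subseteq W$ with $|Y|>\frac34|W|$ and a path for each pair in $Y^2$. The other player chooses a coordinate. The cost is the number of these paths through the coordinate, divided by $|W|^2$. By Claim B and the minimax theorem, the first player has a mixed strategy with expected cost at most $12\rho$ at every coordinate.

Let $W'$ consist of the terminals that lie in $Y$ with probability at least $2/3$. Markov's inequality gives $|W'|\ge|W|/4$. For $a,b\in W'$, use the distribution of their path conditioned on $a,b\in Y$, an event of probability at least $1/3$. For a uniformly random pair from $W'$, each coordinate is then used with probability at most $16\cdot3\cdot12\rho=O(\log c/(cd))$. ∎

## B Further Details on Section 7

*Proof of Theorem 15.* For $m\ge2$, take the complete ordered $m$-ary tree of height $2^m$, with root $o$. Let $P(u)$ be the set of nodes on the path from $o$ to $u$. List the internal nodes in preorder as $u_1,\dots,u_l$.

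The hypergraph $F_m$ has an edge $P(u)$ for each leaf $u$. It has further vertices $a_0,\dots,a_l$, called *hubs*. Each child of $u_i$ is joined to $a_{i-1}$ and to $a_i$ by new paths of length $m$.

Let $J$ consist of $o$ and four new vertices. We obtain $H_m$ from $F_m$ by joining every pair in $J\cup\{a_0,a_l\}$, except the pair $\{a_0,a_l\}$, by $m$ new paths of length $m$. Let $\mathcal H=\{H_m\mid m\ge2\}$.

Once the ends of one of the added paths share a bag, the path can be swept with bags consisting of one end and one edge. We leave these bags implicit.

**Claim A.** *$\mathit{ghw}(H_m)\le7$.*

If $u_i,\dots,u_j$ are the internal nodes in the subtree of $u_i$, put $\mathit{ends}(u_i)=\{a_{i-1},a_j\}$. For a leaf, this set is empty. Give each child $w$ of $u_i$ the bag
$$P(w)\cup\mathit{ends}(u_i)\cup\{a_i\}\cup\mathit{ends}(w).$$
Make it adjacent to the bags of the first child and of the next sibling of $w$.

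A tree node occurs exactly in the bags of its subtree, and these are connected. A hub $a_j$ occurs at the children of $u_j$, and at every node that has it as an end, together with that node's children. These bags are connected too. Indeed, $u_{j+1}$, if it exists and $j\geq1$, is either the first child of $u_j$ or the next sibling of the highest node with right end $a_j$.

This is a TD of $F_m$ whose bags consist of a root path and at most five hubs. Attach the bag $J\cup\{a_0,a_l\}$ to the bag of a child of $o$. All bags are covered by seven edges.

**Claim B.** *Every GHD of $H_m$ of width less than $m$ has a cover with at least seven components.*

As in Example 1, some bag contains $J\cup\{a_0\}$, and some bag contains $J\cup\{a_l\}$. Consecutive hubs also share a bag. Indeed, they are joined by $m$ paths through the children of one tree node, and no edge meets the interiors of two of these paths.

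All bags on the path between the first two bags contain $J$. If the last bag contains $a_0$, it contains two hubs. Otherwise, consider the step at which $a_0$ disappears. Consecutive hubs share a bag, so some hub lies in the bags on both sides of this step. Again we get a bag with $J$ and two hubs.

These seven vertices have pairwise distance at least $m$, so they lie in different components of the cover. Claims A and B give $\mathit{cart}(\mathcal H)=7$.

**Claim C.** *For the entropy function $h$ of any non-empty set of answers of an $(N,\Delta)$-database, $H_m$ has a TD with $h(B)\le6\log N+4\log\Delta$ for all bags $B$.*

Put $\delta=\log\Delta$. Give each child $w$ of a node $u$ the weight $h(w\mid P(u))$. By the chain rule, the weights on any root path sum to at most $\delta$.

Walk down from the root as follows. Number the children of the current node $w_1,\dots,w_m$ from the right. Move to the child with the least index $i$ whose weight exceeds $2^{i-m-1}\delta$, and stop if there is none. The siblings to the right of a chosen child weigh less in total than the child itself. Each step has weight above $2^{-m}\delta$, so the walk stops at an internal node $u_j$. The children of $u_j$ weigh at most $\delta$ in total.

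Let $Z$ consist of $P(u_j)$, the right siblings of its nodes, and the children of $u_j$. This set is closed under ancestors, so $h(Z\mid o)\le3\delta$.

We show that $Z$ separates $a_0$ from $a_l$ in $F_m$. Call a hub $a_i$ *left* if $i<j$, and *right* otherwise. A tree node outside $Z$ has a parent $u_i$ with $i\ne j$. Call it left if $i<j$, and right otherwise. It is then on the same side as both its hubs. Interior vertices of the added paths take the side of their hub.

Finally, consider a root path that leaves $Z$ below the node $u_i$. If $i>j$, all its later nodes are right. If $i<j$, it enters the subtree of a left sibling of a node of $P(u_j)$, and all its later nodes are left. So no edge of $F_m$ meets both sides.

Now take two adjacent bags $J\cup Z\cup\{a_0\}$ and $J\cup Z\cup\{a_l\}$. Restrict the TD of $F_m$ from Claim A to the left vertices and add $Z$ to each bag. Attach it to the first of the two bags, at a bag containing $a_0$. Do the same on the right with $a_l$.

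Apart from $Z$ and a subset of one root path, every bag has at most five vertices. Its entropy is thus at most $(\log N+4\delta)+5\log N$. This proves Claim C, and Lemma 13 gives $\alpha_{\rm circ}(\mathcal H)\le6$. ∎
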